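# A necessary and sufficient condition for the universal consistency of the Gaussian SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the parameters for which the exact solution of the support vector machine (SVM) problem, with Gaussian kernel and intercept, gives a consistent classifier. The dimension $d$ is fixed, and the box bound $C_n$ and the kernel parameter $\gamma_n$ are deterministic functions of the sample size $n$. We prove that the SVM is consistent for every distribution with bounded support if and only if $nC_n\gamma_n^j(1+\gamma_n)^{-j-d/2}\to\infty$ for every integer $j\ge0$ and $\log(2+C_n)=o\big(n^{1/d}\log(1+n^{1/d}/\gamma_n)\big)$. When $C_n\to\infty$ and the second condition fails, the SVM is already inconsistent for a half-space with noisy labels and inputs uniform on a cube.

*Keywords:* soft and hard dual SVM problem, Gaussian kernel, universal consistency, overfitting, optimality conditions

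*2020 MSC:* 62H30, 62G20, 68T05, 90C20

## 1 Introduction

The subject of this paper is the quadratic problem

$$\min_{\alpha\in\Omega}\ \tfrac12(A\alpha,\alpha)-\sum_{i=1}^n\alpha_i,\qquad \Omega=\{\alpha\in\mathbb R^n:\ (y,\alpha)=0,\ 0\le\alpha_i\le C\}.\tag{1.1}$$

Here $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ are training examples, $A_{ij}=y_iy_jK(x_i,x_j)$ and $K(z,z')=\exp(-\gamma|z-z'|^2)$. Problem (1.1) is the dual of

$$\min_{g\in\mathcal H,\ b\in\mathbb R}\ \tfrac12\|g\|^2+C\sum_{i=1}^n\big(1-y_i(g(x_i)+b)\big)_+,\tag{1.2}$$

where $\mathcal H$ is the reproducing kernel Hilbert space of $K$. For $C=\infty$, the set $\Omega$ is a cone and we have the hard-margin problem. The decision function is $f=g+b$. If $b$ is not unique, any measurable choice is allowed.

Bessi and Soumare [2] proposed gradient projection algorithms for such problems and tested them for several values of $C$ and $\gamma$. In their experiments, iterates far from the optimum often classify test data better than the output of a quadratic programming solver. This raises a question that comes before the choice of an algorithm: for which $(C,\gamma)$ does the optimum itself classify well?

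Let the examples be independent copies of a pair $(X,Y)$. Write $\operatorname{err}(f)$ for the probability that $\operatorname{sign}f(X)\ne Y$, and $\operatorname{err}^*$ for its infimum over measurable $f$. The SVM is *consistent* if $\mathbb E\operatorname{err}(f)\to\operatorname{err}^*$ as $n\to\infty$. We call it *universally consistent* if this holds whenever $X$ has bounded support.

Steinwart [15, 16] proved universal consistency for suitable parameters. Further sufficient conditions and rates are given in [10, 17]. Vert and Vert [20] obtained consistency with $nC\gamma^{-d/2}$ constant, for the SVM without intercept and under regularity assumptions. Keerthi and Lin [12] described the extreme regions of the $(C,\gamma)$ plane for a fixed sample.

In the negative direction, kernel interpolation is inconsistent in fixed dimension for Laplace and Sobolev kernels [9, 14] and for data on a grid [1]. The Gaussian kernel with random data is treated in [13] under an unproved universality ansatz. These results concern the squared error, and a large squared error does not imply a wrong sign. To our knowledge, no necessary and sufficient condition on $(C,\gamma)$ has been given. We obtain one in terms of

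$$\Lambda_n=n^{1/d}\log\big(1+n^{1/d}/\gamma_n\big).$$

**Theorem 1.1.** Fix $d\ge1$ and deterministic sequences $C_n,\gamma_n\in(0,\infty)$. The SVM is universally consistent if and only if both of the following hold:

$$\frac{nC_n\gamma_n^{\,j}}{(1+\gamma_n)^{j+d/2}}\to\infty\quad\text{for every integer }j\ge0,\tag{U}$$

$$\frac{\log(2+C_n)}{\Lambda_n}\to0.\tag{O}$$

Condition (U) prevents underfitting and (O) prevents overfitting. The difficult part is the necessity of (O), which rests on the next result.

**Theorem 1.2.** Fix $d\ge1$, $\kappa\in(0,\frac12)$ and $\delta_0>0$. Let $X$ be uniform on $[-\frac12,\frac12]^d$, and let $Y$ be the sign of its first coordinate, flipped independently with probability $\kappa$. Let $\gamma_n\in(0,\infty)$ and $C_n\in(0,\infty]$ be deterministic, with $C_n\to\infty$ and $\log C_n\ge\delta_0\Lambda_n$. Then

$$\liminf_{n\to\infty}\mathbb E\operatorname{err}(f)>\kappa=\operatorname{err}^*.$$

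Since $\delta_0$ may be small, we cannot assume that $f$ separates the sample. Moreover, $f$ could fit flipped labels with spikes of negligible volume. We show that a consistent $f$ would have few support vectors with unflipped labels. For kernels wider than the spacing of the sample, the kernel part of $f$ would then nearly solve a differential equation of low order, which leaves too few degrees of freedom to fit the noise.

Several tools are adapted from elsewhere. They are the conjugation argument of Combes and Thomas [6], interpolation by products of band-limited functions [11], parking on trees [8], local doubling estimates in the manner of Donnelly and Fefferman [7], and the counting of support constraints of Campi and Garatti [5]. Testing a measure against the square of a polynomial is a classical device of moment problems, used for Gaussian mixtures in [21].

Section 2 collects preliminary facts. Section 3 proves that (U) and (O) are sufficient. Section 4 proves Theorem 1.2, and Section 5 completes the proof of Theorem 1.1.

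## 2 A review of optimality conditions, Gaussian kernels and polynomials

We drop the index $n$. The symbol $M_d$ denotes a constant depending only on $d$, and $M,c$ denote positive constants independent of $n$. All three may change from line to line. We write $Q(x,r)=x+[-r,r]^d$, and $z^{(1)}$ for the first coordinate of $z$.

### 2.1 Optimality conditions

Put $w_i=y_i\alpha_i$. A vector $\alpha\in\Omega$ and a pair $(g,b)$ solve (1.1) and (1.2) if and only if

$$g=\sum_iw_iK(\cdot,x_i),\qquad \alpha_i>0\Rightarrow y_if(x_i)\le1,\qquad \alpha_i<C\Rightarrow y_if(x_i)\ge1.\tag{2.1}$$

The points with $\alpha_i>0$ are the *support vectors*. If the $x_i$ are distinct, then $A$ is positive definite and $\alpha$ exists and is unique. Comparison with the zero function gives

$$\|g\|^2\le2nC.\tag{2.2}$$

Suppose that both labels occur and that $g_0\in\mathcal H$ satisfies $y_ig_0(x_i)\ge1$ for all $i$. Then

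$$\sum_i\alpha_i\le\|g_0\|^2,\qquad |b|\le1+\sum_i\alpha_i.\tag{2.3}$$

Indeed, $\|g\|^2=\sum w_if(x_i)\le\sum\alpha_i$, and duality gives $\sum\alpha_i-\frac12\|g\|^2\le\frac12\|g_0\|^2$. The bound on $b$ follows from (2.1) at one support vector of each label.

### 2.2 The Gaussian kernel

Unless otherwise stated, we multiply all inputs by $N=n^{1/d}$. The kernel becomes $\exp(-|z-z'|^2/2s^2)$ with $s^2=N^2/2\gamma$. We call it *narrow* if $s^2\le N$ and *wide* otherwise. Put

$$\tau=\min(1,N/s^2),\qquad \ell=N/\lceil N/s^2\rceil .$$

Then $\frac12\tau s^2\le\ell\le\tau s^2=\min(s^2,N)$, and $\Lambda$ is within absolute constant factors of $\ell\log(e/\tau)$.

For every $x$, the space $\mathcal H$ consists of the functions $FK(\cdot,x)$, with $F$ entire and real on $\mathbb R^d$, for which

$$\|FK(\cdot,x)\|^2=\sum_{\nu\in\mathbb N^d}\frac{s^{2|\nu|}}{\nu!}|\partial^\nu F(x)|^2\tag{2.4}$$

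is finite [18]. It follows that $|g(z)|\le\|g\|\exp(|\operatorname{Im}z|^2/s^2)$ on $\mathbb C^d$. Cauchy's estimate with radius $s\sqrt k$ then gives, for real unit vectors $\omega$ and $k\ge1$,

$$|\partial_\omega^kg|/k!\le\|g\|\big(e/(s\sqrt k)\big)^k\quad\text{on }\mathbb R^d.\tag{2.5}$$

In the original units, (2.4) and (2.5) hold with $s^2$ replaced by $1/2\gamma$.

We say that $\phi$ has *band* $B$ and *mass* $m$ if $\phi(z)=\int e^{\mathrm i(\xi,z)}d\mu(\xi)$ for a complex measure $\mu$ on $\{|\xi|\le B\}$ of total variation at most $m$. In a product, bands add and masses multiply.

**Lemma 2.1.** Let $\phi$ be real, with band $B$ and mass $m$, and let $x\in\mathbb R^d$.

i) $\|\phi K(\cdot,x)\|\le me^{B^2s^2/2}$.

ii) If the kernel is wide, there is a polynomial $p$ with $|p-\phi|\le me^{-BN}$ on the real ball $|z-x|\le\sqrt dN$, and with $\|pK(\cdot,x)\|\le m\exp(M_d(B+B^2)\Lambda)$.

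**Proof.** For $F=e^{\mathrm i(\xi,\cdot)}$, the terms of order $k$ in (2.4) sum to $(s|\xi|)^{2k}/k!$. Integration against $\mu$ gives i).

For ii), let $D=\lceil8\sqrt dBN\rceil$ and take the Taylor polynomial of degree $D-1$ at $x$. The error is at most $m(\sqrt dBN)^D/D!\le me^{-BN}$. The squared norm is at most $m^2\sum_{k<D}(B^2N/\tau)^k/k!\le m^2\tau^{1-D}e^{B^2N}$. □

### 2.3 Polynomials

Let $\|p\|_2$ be the Euclidean norm of the coefficients of a real polynomial $p$ of degree at most $D$, where $D\ge1$. The Remez inequality of [4] states that $\sup_{Q(0,1)}|p|\le(4d/\varepsilon)^D\sup_E|p|$ if $E\subset Q(0,1)$ has relative volume $\varepsilon$. Also $\|p\|_2\le M_d^D\sup_{Q(0,1)}|p|$. Hence there is $c_\varepsilon\in(0,1)$, depending only on $\varepsilon$ and $d$, such that

$$|p|\ge c_\varepsilon^D\|p\|_2\quad\text{on }Q(0,1),\text{ outside a set of relative volume }\varepsilon.\tag{2.6}$$

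For $R>0$, let $V(x)$ be the vector with entries $V_\nu(x)=R^{|\nu|}\partial^\nu p(x)/\nu!$.

**Lemma 2.2.** Let $\deg p\le M\ell$, let $R,\varepsilon>0$, and let $x$ be uniform in a cube of side $\ell$. With probability at least $1-\varepsilon$:

i) $\sum_{|\nu|\le M_1R}V_\nu(x)^2\ge\frac14|V(x)|^2$, where $M_1\ge1$ depends only on $d,M,\varepsilon$;

ii) $|V(x)|\le M'|p(x)|$, where $M'$ depends only on $d,M,\varepsilon,R$.

**Proof.** We first recall Kolmogorov's argument that a nonzero polynomial $q$ in one variable satisfies

$$\int_{-1}^1|q'/q|^{1/2}\le \mathrm{const}\cdot\sqrt{\deg q}.\tag{2.7}$$

Let $u(z)=\sum1/(z-z_k)$, summed over the zeros with $\operatorname{Im}z_k\ge0$. In the lower half-plane, $\operatorname{Re}\sqrt{-\mathrm iu}$ is harmonic and at least $\sqrt{|u|/2}$. The Poisson integral of its boundary values at $-\mathrm i$ is at most its value there, which is at most $\sqrt{\deg q}$. The other zeros are treated symmetrically.

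Inequality (2.7) extends to vector-valued $q$, with the ratio $|q'|/|q|$. To see this, apply it to $(q,Z)$ for a standard Gaussian vector $Z$. At each point, $|(q',Z)|/|(q,Z)|\ge|q'|/(100|q|)$ with probability at least $\frac12$.

We may assume $p\ne0$. After rescaling, Fubini's theorem and Markov's inequality give $|\partial_kV(x)|\le M''|V(x)|$ for all $k\le d$, with probability at least $1-\varepsilon/2$ and with $M''$ independent of $R$. Since $R^2|\partial_kV|^2=\sum_\nu\nu_k^2V_\nu^2$, we get $\sum|\nu|^2V_\nu^2\le(dM''R)^2|V|^2$. This proves i).

For ii), apply the same argument to each nonzero $\partial^\nu p$ with $|\nu|\le M_1R$. Outside an event of probability $\varepsilon/2$, all these derivatives are bounded at $x$ by a constant times $|p(x)|$. Now use i). □

## 3 SVM problem under conditions (U) and (O)

**Proposition 3.1.** If (U) and (O) hold, the SVM is universally consistent.

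**Proof.** Fix a distribution with bounded support and $\varepsilon\in(0,1)$. Let $\mathcal R(f)$ and $\mathcal R_n(f)$ be the expectation and the sample mean of the clipped loss $\min\{2,(1-Yf(X))_+\}$. Conditioning on $X$ shows that $\operatorname{err}(f)-\operatorname{err}^*\le\mathcal R(f)-2\operatorname{err}^*$.

*Estimation.* By (O), $\Lambda\to\infty$, and hence $\ell\to\infty$. Cover the rescaled support by $O((N/\varepsilon\ell)^d)$ cubes of diameter $\varepsilon\ell/5$. On each cube, replace $g\in\mathcal H$ by its Taylor polynomial of degree less than $k=\lceil\varepsilon^2\ell\rceil$. These piecewise polynomials lie in a space of dimension $O(\varepsilon^dn)$. By (2.5), the error is at most

$$\|g\|(\tau/e)^{k/2}\le\|g\|e^{-c\varepsilon^2\Lambda}.$$

Thus $g\mapsto(g(x_i))_{i\le n}$ is the sum of a linear map of rank $O(\varepsilon n)$ and one of Hilbert–Schmidt norm at most $\sqrt n\,e^{-c\varepsilon^2\Lambda}$. The second has at most $\varepsilon n$ singular values above $\varepsilon^{-1/2}e^{-c\varepsilon^2\Lambda}$. By (O), all vectors $(g(x_i)+b)_i$ with $\|g\|^2\le2nC$ and $b\in\mathbb R$ therefore lie within $o(\sqrt n)$ of one subspace of dimension $O(\varepsilon n)$.

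Over a subspace of dimension $v$, the clipped losses form a bounded VC-subgraph class, whose Rademacher average is $O(\sqrt{v/n})$ [19, Sections 2.2 and 2.6]. Symmetrization and (2.2) give

$$\limsup\mathbb E|\mathcal R(f)-\mathcal R_n(f)|=O(\sqrt\varepsilon).$$

*Approximation.* Here we use the original units. Choose a continuous compactly supported $\phi$ with $\mathbb E(1-Y\phi(X))_+\le2\operatorname{err}^*+\varepsilon$. It suffices to treat subsequences on which $\gamma\to\gamma_\infty\in[0,\infty]$.

If $\gamma_\infty=\infty$, take $g_0=(\gamma/\pi)^{d/2}\int K(\cdot,z)\phi(z)\,dz$. Then $\|g_0\|^2=O(\gamma^{d/2})$. If $\gamma_\infty<\infty$, take $g_0(z)=p(z)e^{-\gamma|z|^2}$, where $p$ is a fixed polynomial within $\varepsilon/2$ of $\phi(z) e^{\gamma_\infty|z|^2}$ on the support. Then $\|g_0\|^2=O(\gamma^{-\deg p})$ by (2.4).

In both cases $|g_0-\phi|\le\varepsilon$ on the support for large $n$, and $\|g_0\|^2=o(nC)$ by (U). Comparison with $g_0$ in (1.2) gives $\limsup\mathbb E\mathcal R_n(f)\le2\operatorname{err}^*+2\varepsilon$. Let $\varepsilon\to0$. □

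## 4 SVM problem with a large box bound

This section proves Theorem 1.2. The rescaled inputs are uniform on $W=Q(0,N/2)$, which has volume $n$. Put $h(z)=\operatorname{sign}z^{(1)}$ and $\sigma_i=y_ih(x_i)$. A sample point is *clean* if $\sigma_i=1$ and *flipped* otherwise. We ignore the event, of vanishing probability, that the flipped points do not include both labels.

Let $\mathcal E=\{z\in W:h(z)f(z)<0\}$. Then $\operatorname{err}(f)-\kappa\ge(1-2\kappa)|\mathcal E|/n$. Suppose that the theorem is false, and pass to a subsequence on which

$$\mathbb E|\mathcal E|=o(n),\qquad s\to s_\infty\in[0,\infty].\tag{4.1}$$

We may also assume that the kernel is always narrow or always wide, and that $C$ is always finite or always infinite.

Tile $W$ by cubes of side $\ell$, called *blocks*. Independently of the sample, choose a block uniformly, and then two independent uniform points $x$ and $o$ in it. Each is uniform on $W$. For fixed $R$, the cube $Q(x,R)$ lies in $W$ and on one side of $\{z^{(1)}=0\}$ with probability tending to one. By (4.1) and Fubini's theorem,

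$$\mathbb E|\mathcal E\cap Q(x,R)|\to0.\tag{4.2}$$

A statement involving a constant $M$ holds *typically* if, for every $\varepsilon>0$, some $M$ makes it true with probability at least $1-\varepsilon$ for all large $n$.

### 4.1 Local bounds for the dual solution

Let $Z_r$ consist of $x$ and the sample points in $Q(x,r)$.

**Lemma 4.1.** Typically, the following hold for all powers of two $r\ge M$.

i) $Z_r$ has at most $r^{d+1}$ points, and their mutual distances are at least $r^{-2}$.

ii) For each $z_0\in Z_r$, there is a real function with band $M_d$ and mass $\exp(M_d\log^2r)$ that equals $1$ at $z_0$ and vanishes on the rest of $Z_r$.

**Proof.** It suffices to bound the probability of failure at scale $r$ by $M_d/r$. For i), apply Markov's inequality to the number of points and to the number of close pairs.

For ii), subdivide $Q(x,r)$ dyadically down to unit cubes. Each sample point starts in its unit cube. Working upward, each cube keeps $m=2^d+3$ of the points that reach it, or all of them if there are fewer, and sends the rest to its parent.

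Suppose that $u\ge1$ points leave the top cube. The cubes that send up a point, and whose ancestors all do so, form a rooted subtree. If it has $t$ nodes, its unit cubes contain $mt+u$ sample points. There are at most $2^{2^dt}$ rooted subtrees with $t$ nodes. The number of sample points in a set of volume at most $t$ has exponential moment at most $e^{2t}$. Hence

$$\mathbb P(u\ge\log r)\le r^{-1}\sum_{t\ge1}2^{2^dt}e^{(2-m)t}\le r^{-1}.$$

The points kept by cubes of side $2^k$ split into $2^dm$ classes that are $2^k$-separated, according to the parity of the cube's position and the rank of the point in its cube. Treat $x$ and the $u$ remaining points as singleton classes with separation $r$. If $u<\log r$, we have at most $M_d\log r$ classes, whose separations $\rho\in[1,2r]$ satisfy $\sum1/\rho\le M_d$.

Fix a real function $\chi$ with band $M_d$, mass $1$ and $\chi(0)=1$, such that $\sum_{z'\ne z}|\chi(z-z')|\le\frac12$ on every $\frac12$-separated set. A sufficiently contracted Fourier transform of an even, smooth, compactly supported probability density will do.

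Consider a class with separation $\rho$. The point $z_0$ and the points of the class at distance at least $\rho/2$ from it form a $\rho/2$-separated set. By diagonal dominance, a combination of translates of $\chi(\cdot/\rho)$, of mass $2$, equals $1$ at $z_0$ and vanishes on the rest of this set. At most one point $z_*\ne z_0$ of the class remains. If there is one, multiply by

$$\frac{\sin\big((z_*-z,\omega)/\rho\big)}{\sin\big(|z_*-z_0|/\rho\big)},\qquad \omega=\frac{z_*-z_0}{|z_*-z_0|}.$$

By i), the result has band $M_d/\rho$ and mass $8r^3$. The product over all classes is the required function. □

**Lemma 4.2.** Typically, $\sum_i\alpha_ie^{-|x_i-x|}\le M(1+|b|)e^{M_ds^2}$.

**Proof.** Assume the conclusions of Lemma 4.1, and put $L_r=M_d(s^2+\log^2r)$ with $M_d$ large. Let $\phi_i$ be the function associated with $x_i\in Z_r$. For real numbers $u_k$ indexed by the sample points in $Q(x,r)$,

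$$u_i=\Big\langle\sum_ku_kK(\cdot,x_k),\ \phi_iK(\cdot,x_i)\Big\rangle .$$

By Lemma 2.1 i), the Gram matrix of these points has smallest eigenvalue at least $e^{-L_r}$. Its order is at most $e^{L_r}$.

Let $S$ index the support vectors in $Q(x,2r)$, let $K_S$ be their Gram matrix, and write $L=L_{2r}$. By (2.1), the diagonal matrix $\Xi$ with entries $(1-y_if(x_i))/\alpha_i$ is nonnegative, and

$$\big((K_S+\Xi)w_S\big)_k=y_k-b-\sum_{x_l\notin Q(x,2r)}w_lK(x_k,x_l),\qquad k\in S.\tag{4.3}$$

Let $v\in\mathbb R^d$ have length $a=1/(3s\sqrt L)$. Conjugation by $\operatorname{diag}(e^{(v,x_i)})$ fixes $\Xi$ and turns $K_S$ into a matrix $K_v$. With $\xi\sim\mathcal N(0,s^{-2}I)$, every real vector $u$ satisfies

$$(K_vu,u)=e^{s^2a^2/2}\,\mathbb E_\xi\Big[\cos\big(s^2(\xi,v)\big)\Big|\sum_ku_ke^{\mathrm i(\xi,x_k)}\Big|^2\Big].$$

The cosine is at least $\frac12$ outside an event of probability $2e^{-9L/2}$. Therefore

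$$(K_vu,u)\ge\big(\tfrac12e^{-L}-3e^{-7L/2}\big)|u|^2\ge\tfrac14e^{-L}|u|^2,$$

and $\|(K_v+\Xi)^{-1}\|\le4e^L$. Taking $v$ in the direction of $x_i-x_k$ gives

$$\big|(K_S+\Xi)^{-1}_{ik}\big|\le4e^{L-a|x_i-x_k|}.\tag{4.4}$$

We claim that, for $M$ large and all powers of two $r\ge M(1+s)^5$,

$$\alpha_i\le(1+|b|)e^{3L_{2r}}\qquad\text{whenever }x_i\in Q(x,r).\tag{4.5}$$

We use downward induction on $r$. It can start because the sum in (4.3) is empty for large $r$. Note that $e^{-a|x_i-x_k|}K(x_k,x_l)\le2e^{-a|x_i-x_l|}$. Group the $x_l$ into the shells $Q(x,2\rho)\setminus Q(x,\rho)$, for $\rho=2r,4r,\dots$. Then (4.3), (4.4) and the induction hypothesis give

$$\alpha_i\le4(1+|b|)e^{2L}\Big(1+2\sum_\rho e^{4L_{4\rho}-a\rho/2}\Big).$$

Since $\rho\ge M(1+s)^5$, we have $\rho\ge30sL_{4\rho}^{3/2}$, and so $a\rho/2\ge5L_{4\rho}$. The sum is thus at most $1$, which proves (4.5). Summing (4.5) over dyadic shells, with the count in Lemma 4.1 i), proves the lemma. □

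### 4.2 Support vectors

**Lemma 4.3.** If $\mathbb P(h(x)f(x)<1)\to0$, then the expected number of clean support vectors is $o(n)$.

**Proof.** By symmetry, it suffices to treat the clean points with label $1$. Condition on their indices and on all the other examples. These points, $m$ in number, are then independent and uniform on $W_+=W\cap\{h=1\}$.

For a subset $S$ of them, consider the reduced problem on $S$ and the conditioned examples. Let $(g_S,b_S)$ be its solution with the largest intercept. Let $v(S)$ be the proportion of $W_+$ on which $g_S+b_S<1$.

By (2.1) and the uniqueness of $\alpha$, the set $S$ is the set of support vectors among the $m$ points exactly when two conditions hold:

- every point of $S$ is a support vector of the reduced problem;
- the other $m-|S|$ points satisfy $g_S+b_S\ge1$.

In that case $g=g_S$ and $b\le b_S$, so $f<1$ on a proportion at least $v(S)$ of $W_+$.

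For $k$ independent uniform points of $W_+$, let $a_k(m)$ be the expectation of $(1-v)^{m-k}$ times the indicator of the first condition. Then $\sum_k\binom mka_k(m)=1$ for every $m$. The true support set $S$ therefore satisfies

$$\mathbb E\big[2^{|S|}(1-v(S))^m\big]=\sum_k2^k\binom mka_k(2m)\le\sum_k\binom{2m}ka_k(2m)=1.$$

For $\varepsilon\in(0,1)$, this gives $\mathbb P(|S|\ge\varepsilon n,\ v(S)\le\varepsilon/4)\le e^{-\varepsilon n/3}$. By hypothesis $v(S)\to0$ in probability, and the result follows. □

The next lemma is the only place where we use $\log C\ge\delta_0\Lambda$.

**Lemma 4.4.** Suppose that $s_\infty>0$.

i) Typically, $Q(x,M)$ contains a flipped point with $y_if(x_i)\ge1$.

ii) If the expected number of clean support vectors is $o(n)$, so is the expected number of indices with $\alpha_i=C$.

**Proof.** Both claims are immediate if $C=\infty$. Let $C<\infty$. Fix a Schwartz function $\psi\ge0$, with $\psi\ge1$ on $Q(0,1)$, whose band $B$ is small in terms of $\delta_0$. We first show that

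$$\mathbb E\Big|C^{-1}\sum_iw_i\psi(x_i-x)\Big|\to0.\tag{4.6}$$

For a narrow kernel, Plancherel's theorem and (2.2) give

$$\frac1{nC^2}\int\Big|\sum_iw_i\psi(x_i-z)\Big|^2dz\le\frac{Ms^{-d}e^{B^2s^2/2}\|g\|^2}{nC^2}\le Ms^{-d}C^{-1/2}\to0.$$

For a wide kernel, apply Lemma 2.1 ii) to $\psi(\cdot-x)$. Since $\Lambda\ge N$,

$$\Big|\sum_iw_i\psi(x_i-x)K(x_i,x)\Big|\le M\sqrt{nC}\,e^{M_d(B+B^2)\Lambda}+MnCe^{-BN}=o(C).$$

Removing the factors $K(x_i,x)$ costs $o(C)$ in expectation, because $|w_i|\le C$ and $s\to\infty$. This proves (4.6).

The points with $h(x_i)\ne h(x)$ contribute $o(1)$ to (4.6). Hence

$$\Sigma(z):=\sum_i\sigma_i\frac{\alpha_i}C\psi(x_i-z)\quad\text{satisfies}\quad\mathbb E|\Sigma(x)|\to0.$$

Averaging over $x$ gives $\mathbb E\sum_i\sigma_i\alpha_i/C=o(n)$. Under the hypothesis of ii), it follows that $\mathbb E\sum_i\alpha_i/C=o(n)$, which proves ii).

For i), put $m=\varepsilon^{-1}\int\psi$. Take finitely many fixed shifts $z_k$ such that the cubes $Q(x+z_k,1)$ are disjoint. If there are enough of them, then for large $n$, with probability at least $1-\varepsilon$, one cube contains at least $m+1$ flipped points. Let $z$ be the centre of the first such cube.

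The choice of $z$ depends only on $x$ and the flipped points. By Markov's inequality, $\sum_{\text{clean}}\psi(x_i-z)\le m$ outside an event of probability $\varepsilon$. If all flipped points of the cube had $\alpha_i=C$, we would then have $\Sigma(z)\le-1$. This has vanishing probability, since $\Sigma(x+z_k)\to0$ in probability for each $k$. So one of these points has $\alpha_i<C$, and (2.1) applies. □

### 4.3 Polynomial approximation of the decision function

Put $t_i=(x_i-o)/s^2$. Let $\Phi$ be the entire extension of $1/K(\cdot,o)$, and define

$$F(z)=\Phi(z)f(z)=b\,\Phi(z)+\sum_iw_iK(x_i,o)e^{(z-o,t_i)},\qquad \mathcal A=|b|+\sum_i\alpha_ie^{-|x_i-o|^2/8s^2}.$$

For complex $z$, the $i$th term has modulus at most $\alpha_i\exp\big((|z-o|^2-\frac14|x_i-o|^2)/s^2\big)$. Consequently

$$|F(z)|\le\mathcal Ae^{|z-o|^2/s^2},\tag{4.7}$$

and the terms with $|x_i-o|\ge u$ contribute at most

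$$\mathcal Ae^{|z-o|^2/s^2-u^2/8s^2}.\tag{4.8}$$

**Lemma 4.5.** Suppose that $s_\infty>0$. Typically:

i) $\mathcal A\le e^{M\Lambda}|F(x)|$;

ii) the Taylor polynomial $p$ of $F$ at $o$, of a suitable nonrandom degree at most $M\ell$, satisfies $|F-p|\le e^{-\ell}|F(x)|$ on the complex ball $|z-o|\le2\sqrt d\,\ell$.

**Proof.** We apply the preceding lemmas at $o$. Let $\mathcal S$ be the maximum of $|F|$ on the complex ball $|z-o|\le M\ell$. We first show that, typically,

$$\mathcal A\le(e/\tau)^{M\ell}\mathcal S.\tag{4.9}$$

By Lemma 4.4 i), we may assume $\mathcal S\ge1$.

Suppose that the kernel is wide. Lemma 4.1 with $N\le r<2N$ gives a function with band $M_d$ and mass $\exp(M_d\log^2n)$ that interpolates the labels. Let $p$ be its approximation from Lemma 2.1 ii). Then $g_0=2e^{dN/2}pK(\cdot,o)$ satisfies $y_ig_0(x_i)\ge1$ for all $i$, and $\|g_0\|\le e^{M_d\Lambda}$. Now (2.3) gives (4.9).

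Suppose that the kernel is narrow. Lemma 4.2 gives $\mathcal A\le(1+|b|)e^{Ms^2}$, which settles the case $|b|\le1$. Otherwise, take a power of two $r$ between $M'(1+s)^2$ and twice that number, with $M'$ large. Let $\phi$ be the function of Lemma 4.1 ii) for $z_0=o$, and write $\phi^2(o+z)=\int e^{\mathrm i(\xi,z)}d\mu(\xi)$. With $Z$ standard Gaussian,

$$\int F(o+\mathrm is^2\xi)\,d\mu(\xi)=b\,\mathbb E_Z\phi^2(o+sZ)+\sum_iw_iK(x_i,o)\phi^2(x_i).$$

Only points outside $Q(o,r)$ contribute to the sum. The expectation is at least $\exp(-M_d\log^2r)$, because $\phi(o)=1$, $|\nabla\phi|\le\exp(M_d\log^2r)$ and $s\le r$. Hence

$$|b|\exp(-M_d\log^2r)\le\mathcal S+\mathcal Ae^{-r^2/4s^2}.$$

For $M'$ large, the last term is at most half the left side. Since $\log^2r=O(s^2)$, we obtain (4.9) after increasing $M$.

Now fix $M\ge2\sqrt d$ in (4.9). By (4.7) and Cauchy's estimate with radius $s\sqrt k$, the homogeneous part of degree $k$ of $F$ is at most $\mathcal A(e^2M^2\tau\ell/k)^{k/2}$ on $|z-o|\le M\ell$. Let $p$ be the Taylor polynomial of degree $D=\lceil m\ell\rceil$, where $m\ge2M$ is a large constant. On this ball,

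$$|F-p|\le\mathcal S(e^3M^2/m)^{D/2}.$$

In particular, $|p|$ reaches $\mathcal S/2$ there. By (2.6), rescaled to the block, $|p(x)|\ge c^D\mathcal S$ with conditional probability at least $1-\varepsilon$. Here $c$ depends on $d,\varepsilon,M$ but not on $m$. Choose $m$ so that $(e^3M^2/m)^{1/2}\le c/10$. Then $|F-p|\le10^{-D}|p(x)|$ on the ball, and both claims follow. □

Call an index *exceptional* if it is that of a clean support vector or if $\alpha_i=C$.

**Proposition 4.6.** If (4.1) holds and $s_\infty>0$, then $\mathbb P(h(x)f(x)\le1)\to0$, and the expected number of exceptional indices is $o(n)$.

**Proof.** For each fixed $R$, we typically have $|F|\le M|F(x)|$ on the complex polydisc of radius $R+2$ about $x$. If $s_\infty<\infty$, this follows from (4.7) and Lemma 4.5 i). If $s_\infty=\infty$, it follows from Lemma 4.5 ii) and Lemma 2.2 ii) at scale $2R+4$. The latter applies because, given the sample and $o$, the polynomial $p$ is fixed and $x$ is uniform in the block.

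Since $\nabla\log\Phi$ is bounded on $Q(x,R+1)$, Cauchy's estimate gives, typically,

$$|\nabla f|\le M|f(x)|\quad\text{on }Q(x,R+1).$$

Given $\varepsilon$, choose $R$ by Lemma 4.4 i), and then $M\ge1$ as above. Outside an event of probability $2\varepsilon+o(1)$, the inequality $|f(x)|\le1$ implies that $f$ has the wrong sign on an open ball of radius $1/M$ around a flipped point of $Q(x,R)$. By (4.2), this has vanishing probability.

Thus $\mathbb P(|f(x)|\le1)\to0$. Together with (4.1), this proves the first claim. Lemmas 4.3 and 4.4 ii) give the second. □

### 4.4 Proof of Theorem 1.2

Given the sample, the event $bh(x)\le0$ has probability at least $\frac12$. We derive a contradiction on this event in each of three cases.

**Case 1: $s_\infty=0$.** There are constants $M$ and $\rho\in(0,1)$ such that the following hold together with probability at least $\frac14$:

- $bh(x)\le0$, and the bound of Lemma 4.2 holds;
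- $Q(x,M+1)$ lies in $W$ and on one side of $\{z^{(1)}=0\}$;
- $Q(x,M)$ contains a flipped point $x_i$ at distance at least $\rho$ from all other sample points.

Then $y_ib=|b|$. For $|z-x_i|\le\rho/4$ and $k\neq i$, we have $K(z,x_k)\le\exp(-\rho^2/8s^2+s^2-|z-x_k|)$. Hence

$$y_if(z)=|b|+\alpha_iK(z,x_i)+O\big((1+|b|)e^{-\rho^2/8s^2}\big).$$

If $|b|\ge\frac14$, this is positive for large $n$. If $|b|<\frac14$, then $\alpha_i\ge\frac12$, because either $\alpha_i=C$ or $y_if(x_i)\ge1$. Since $K(z,x_i)\ge e^{-\rho^2/32s^2}$, the expression is again positive. So $\mathcal E$ contains a ball of radius $\rho/4$ near $x$, contrary to (4.2).

**Case 2: $0<s_\infty<\infty$.** Apply Lemma 4.5 with $\varepsilon=\frac18$. By (4.8), there is a constant $u$ such that the terms with $|x_i-o|\ge u$ contribute at most $|F(x)|/2$ to $F(x)$. By Proposition 4.6, with probability tending to one, all other support vectors are flipped and lie on the same side as $x$. They satisfy $h(x)w_i\le0$.

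If also $bh(x)\le0$, then $h(x)F(x)\le|F(x)|/2$, and so $h(x)f(x)\le0$. This has probability at least $\frac14$, contrary to Proposition 4.6.

**Case 3: $s_\infty=\infty$.** Now $\ell\to\infty$. We proceed in four steps.

*Step 1: localization.* Apply Lemma 4.5 and then Lemma 2.2, each with $\varepsilon=\frac1{20}$. They give the polynomial $p$ and the constant $M_1$. Let $Q^*=Q(o,M_2\ell)$ and

$$F_0(z)=\sum_{x_i\in Q^*}w_iK(x_i,o)e^{(z-o,t_i)}.$$

If the constant $M_2\ge2$ is large, then

$$|F_0+b\Phi-p|\le2e^{-\ell}|F(x)|\qquad\text{for complex }z\text{ with }|z-o|\le2\sqrt d\,\ell.\tag{4.10}$$

For a narrow kernel this follows from (4.8) and Lemma 4.5. For a wide kernel no term has been omitted. The coordinates of the $t_i$ in $F_0$ are bounded by $M_2$.

We shall choose small constants $\delta$, $\theta$, $\varepsilon_1$, in this order. The constants implied by $O(\cdot)$ below do not depend on them. With $c_*=c_{1/4}$ from (2.6), put

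$$R=\theta\ell,\quad j=\lfloor\delta R\rfloor,\quad \lambda=4/c_*,\quad D=\lceil2M_1R\log_2\lambda\rceil,\quad Q'=Q(x,R/\lambda).$$

For small $\delta,\theta$ and large $n$, we have $3j+1\le D\le\ell$ and $Q'\subset Q^*$. Also $Q'\subset W$ with probability at least $\frac{19}{20}$.

Let $V=V(x)$ be the vector of Lemma 2.2 at scale $R$. Then $0<|F(x)|\le2|V|$. Let $p_1$ be the Taylor polynomial of $p$ at $x$ of degree $D$, and put

$$\eta=\tfrac12c_*^D\lambda^{-M_1R}|V|\ge e^{-O(R)}|V|.$$

In the variable $\lambda(z-x)/R$, the coefficients of $p$ are $\lambda^{-|\nu|}V_\nu$. By Lemma 2.2 i) and (2.6),

$$|p_1|\ge\eta\ \text{ on three quarters of }Q',\qquad |p-p_1|\le2^d(2/\lambda)^D|V|\le\eta/10\ \text{ on }Q'.\tag{4.11}$$

Write $\mathcal J\phi=(\partial^\nu\phi(x))_{|\nu|\le D}$. The inequality $\nu!\le D^{|\nu|}$, Cauchy's estimate and (4.10) give

$$|\mathcal Jp|\le e^{O(R)}|V|,\qquad |\mathcal J(F_0+b\Phi-p)|\le e^{O(R)-\ell}|V|.\tag{4.12}$$

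*Step 2: a sum without cancellation.* Let $T$ be the set of exceptional indices with $x_i\in Q^*$. By Proposition 4.6, $|T|\le\varepsilon_1\ell^d$ with probability tending to one.

The polynomials of degree at most $j$ that are even in the first coordinate form a space of dimension at least $\frac12\binom{j+d}d$. For small $\varepsilon_1$, this space contains a nonzero $q$ vanishing at all $x_i$ with $i\in T$. Choose $q$ as a measurable function of these points. Put $\Pi(z)=z^{(1)}q(z)^2$, and let $P_0(t)$ be the positive multiple of $\Pi(o+s^2t)$ with $\|P_0\|_2=1$.

Every support vector in $Q^*$ is flipped or is a zero of $q$. Hence $w_i\Pi(x_i)\le0$, and

$$G(z):=-P_0(\partial)F_0(z)=\sum_{x_i\in Q^*}\beta_ie^{(z-o,t_i)}\qquad\text{with all }\beta_i\ge0.$$

We must also account for the intercept. For a standard Gaussian $Z$, we have $\Phi(z)=\mathbb E_Ze^{(z-o,Z)/s}$. So $P_0(\partial)\Phi(x)$ is a positive multiple of $\mathbb E_Z\Pi(x+sZ)$. This expectation has sign $h(x)$: since $q$ is even in the first coordinate, one can pair each point with its reflection in $\{z^{(1)}=0\}$. On the event $bh(x)\le0$, (4.12) therefore gives

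$$G(x)\le-P_0(\partial)(F_0+b\Phi)(x)\le e^{O(R)}|V|.\tag{4.13}$$

*Step 3: an approximate differential equation.* We claim that, outside an event of probability $\frac1{20}$, some $a\in\ell^{-1}\mathbb Z\cap[-M_2,M_2]$ satisfies

$$\sum_i\beta_ie^{(x-o,t_i)}|t_i^{(1)}-a|^j\le e^{O(R)}\theta^{j/2}G(x).\tag{4.14}$$

This is trivial if $G\equiv0$. Otherwise $\varphi=\log G$ is convex, $|\partial_1\varphi|\le M_2$, and $\varphi$ depends only on the sample and $o$. Put $U=\sqrt{R\ell}$ and

$$\Delta(z)=\varphi(z+Ue_1)+\varphi(z-Ue_1)-2\varphi(z)\ge0,$$

where $e_1$ is the first basis vector. The integral of $\Delta$ over any line parallel to $e_1$ is at most $2M_2U^2$. Its mean over the block is thus at most $2M_2R$, so $\Delta(x)\le40M_2R$ with probability at least $\frac{19}{20}$.

Take $a$ within $1/\ell$ of $\partial_1\varphi(x)$. Both numbers $\varphi(x\pm Ue_1)-\varphi(x)\mp U\partial_1\varphi(x)$ lie in $[0,\Delta(x)]$, whence

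$$\sum_i\beta_ie^{(x-o,t_i)}e^{U|t_i^{(1)}-a|}\le2e^{\Delta(x)+1}G(x).$$

Since $|u|^j\le(j/U)^je^{U|u|}$ and $j/U\le\sqrt\theta$, this proves (4.14).

Let $P(t)=(t^{(1)}-a)^jP_0(t)$, which has degree at most $k=3j+1$. Let $\mathcal M$ be the matrix of multiplication by $P$, from polynomials of degree at most $D-k$ to those of degree at most $D$, in the monomial bases. The entries of $\mathcal M^{\mathsf T}\mathcal JF_0$ are the numbers $\partial^\nu P(\partial)F_0(x)$ with $|\nu|\le D-k$. By (4.13) and (4.14),

$$|\mathcal M^{\mathsf T}\mathcal JF_0|\le e^{O(R)}\theta^{j/2}|V|.$$

All singular values of $\mathcal M$ are at least $e^{-O(R)}$. Indeed, if $\deg u\le D-k$, there is a point of $Q(0,1)$ where (2.6), with $\varepsilon=\frac14$, holds for each of $(t^{(1)}-a)^j$, $P_0$ and $u$. This gives $\|Pu\|_2\ge e^{-O(R)}\|u\|_2$. Hence $\mathcal JF_0$ is within $e^{O(R)}\theta^{j/2}|V|$ of $\ker\mathcal M^{\mathsf T}$.

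Let $\mathcal L$ be the space of polynomials $\tilde p$ of degree at most $D$ with $\mathcal J\tilde p\in\ker\mathcal M^{\mathsf T}+\mathbb R\,\mathcal J\Phi$. For large $n$,

$$\dim\mathcal L\le k(D+1)^{d-1}+1=O(\delta R^d).\tag{4.15}$$

By (4.12), some $\tilde p\in\mathcal L$ satisfies $|\tilde p-p_1|\le e^{O(R)}(\theta^{j/2}+e^{-R/\theta})|V|$ on $Q'$. Given $\delta$, choose $\theta$ so small that this bound and the bound $2e^{-\ell}|V|$ on $|F-p|$ are both at most $\eta/10$.

By (4.11), $|\tilde p|>\eta/2$ on three quarters of $Q'$, and $|F-\tilde p|<\eta/2$ on $Q'$. By (2.1), every $x_i\in Q'$ with $i\notin T$ has $y_iF(x_i)>0$. Therefore the set

$$\{(z,y)\in Q'\times\{-1,1\}:\ y\tilde p(z)<-\eta/2\}\tag{4.16}$$

contains no example with index outside $T$. Yet it has probability at least $\kappa/2$ under the law of an example conditioned to fall in $Q'$. Collecting the excluded events, all this occurs with probability at least $\frac12-\frac4{20}-o(1)\ge\frac14$.

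*Step 4: counting.* We use the $\varepsilon$-net theorem [3]. For a class of VC dimension at most $v\ge1$ and $m\ge\max(v,8/\varepsilon)$ independent examples, the probability that they miss some set of probability at least $\varepsilon$ is at most $2(2em/v)^v2^{-\varepsilon m/2}$.

Condition on $x$, on $o$, and on which indices fall in $Q^*$ and in $Q'\subset W$. Outside an event of vanishing probability, at most $2|Q^*|$ fall in $Q^*$ and at least $|Q'|/2$ fall in $Q'$.

Fix a candidate pair $(T,a)$, with $|T|\le\varepsilon_1\ell^d$, and condition on the examples indexed by $T$. This determines $\mathcal L$. For small $\varepsilon_1$, at least $|Q'|/4$ examples remain in $Q'$, and they are independent with the conditional law.

As $\tilde p\in\mathcal L$ and $\eta$ vary, the sets (4.16) form a class of VC dimension at most $\dim\mathcal L+1$. Since $|Q'|=(2R/\lambda)^d$, (4.15) allows us to fix $\delta$, independently of $\theta$, so that the probability of missing such a set of probability at least $\kappa/2$ is at most $2\exp(-c\theta^d\ell^d)$.

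The number of candidate pairs is at most $O(\ell)\exp\big(O(\varepsilon_1\log(1/\varepsilon_1)\,\ell^d)\big)$. For small $\varepsilon_1$, the union bound tends to zero. This contradicts Step 3 and proves Theorem 1.2. □

## 5 Application to the choice of $C$ and $\gamma$

We return to the original units. Let $n_-$ be the number of labels equal to $-1$. Comparison with the constant function $1$ in (1.2) gives

$$\sum_i(1-y_if(x_i))_+\le2n_-.\tag{5.1}$$

**Proposition 5.1.** If (U) fails, the SVM is not universally consistent.

**Proof.** Pass to a subsequence on which the expression in (U) is bounded for some $j$, and on which one of the following cases holds.

i) *$\gamma\to0$.* Then $\|g\|^2=O(\gamma^{-j})$ by (2.2), so $\partial_1^{j+1}f\to0$ uniformly by (2.5). Let $X$ take $j+2$ equally spaced values $z_0,\dots,z_{j+1}$ on the first axis. Give $z_k$ the label $(-1)^k$, and give the negative class total probability $\frac14$. Then $\operatorname{err}^*=0$, and

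$$\sum_k\binom{j+1}k(-1)^kf(z_k)\to0.$$

If no $z_k$ is misclassified, all terms are nonnegative, so every $f(z_k)$ is $o(1)$. The left side of (5.1) is then $n-o(n)$, whereas $2n_-/n\to\frac12$ in probability. Hence some $z_k$ is misclassified with probability tending to one.

ii) *$\inf\gamma>0$ and $C\to\infty$.* Then $nC\gamma^{-d/2}$ is bounded, so $\Lambda\le n^{2/d}/\gamma\to0$. Theorem 1.2 applies along the subsequence.

iii) *$\inf\gamma>0$ and $C$ is bounded.* Again $nC\gamma^{-d/2}$ is bounded. Let $\mathbb P(Y=-1)=\varepsilon$. Given $Y$, let $X$ be uniform on the half of $[-\frac12,\frac12]^d$ where $Yz^{(1)}>0$. Then $\operatorname{err}^*=0$. The implied constants below do not depend on $\varepsilon$.

The constraint $(y,\alpha)=0$ gives $\sum\alpha_i\le2Cn_-$, and so $\sum\alpha_i^2\le2C^2n_-$. The density of $X$ is at most $2$, so the numbers $r_i=C\sum_kK(x_i,x_k)$ satisfy $\mathbb Er_i^2=O(1)$. Hence

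$$\mathbb E\,\frac1n\sum_k|g(x_k)|\le\mathbb E\,\frac1n\sum_i\frac{\alpha_i}Cr_i=O(\sqrt\varepsilon),\qquad \mathbb E\int|g|\le2\varepsilon nC(\pi/\gamma)^{d/2}=O(\varepsilon).$$

By (5.1), $(n-n_-)(1-b)\le2n_-+\sum_k|g(x_k)|$. Thus $b\ge\frac12$ with probability $1-O(\sqrt\varepsilon)$. For a small fixed $\varepsilon$, a test point of the negative class is then misclassified with probability at least $\frac12$. So $\mathbb E\operatorname{err}(f)\ge\varepsilon/2$. □

**Proof of Theorem 1.1.** By Propositions 3.1 and 5.1, it remains to treat the case where (U) holds and (O) fails. Pass to a subsequence on which $\log(2+C)\ge2\delta_0\Lambda$ for some $\delta_0>0$, and on which $\Lambda$ tends to infinity or is bounded.

In the first case $C\to\infty$. In the second, $n\gamma^{-d/2}$ is bounded, and (U) with $j=0$ again gives $C\to\infty$. Thus $\log C\ge\delta_0\Lambda$ for large $n$, and Theorem 1.2 applies along the subsequence. □

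**Example 5.2.**

i) For fixed $\gamma$, the SVM is universally consistent if and only if $nC_n\to\infty$ and $\log(2+C_n)=o(n^{1/d}\log n)$.

ii) For $C_n=n^a$ and $\gamma_n=n^\beta$, it is universally consistent if and only if $0\le\beta<2/d$ and $a>\beta d/2-1$.

iii) The choice $C_n=\infty$ satisfies the assumptions of Theorem 1.2. So no deterministic sequence $\gamma_n$ makes the exact solution of the hard-margin problem of [2] consistent for the distribution of that theorem.

## Conclusion

Conditions (U) and (O) describe exactly the deterministic parameter sequences for which the solution of (1.1) is consistent for all distributions with bounded support in a fixed dimension. Outside this region, solving (1.1) exactly leaves a positive excess error for some distribution along a subsequence, whichever algorithm is used. Our proof gives no explicit value for the excess error in Theorem 1.2. It also does not cover parameters selected from the data or a dimension that grows with $n$.
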